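# Exact Constrained Semialgebraic Volume Optimization: The Field of Optimal Values

Claude

*Autonomous unpublished manuscript*

***Abstract*** – Jasour and Lagoa proposed to maximize the volume of a parametrized semialgebraic set that must stay inside a second such set, and they approximated the optimum by semidefinite programs. We ask which numbers the exact optimum can be when the data are rational. In the unit cube, the optimal volumes are exactly the elements of $\mathbb F\cap[0,1]$, where $\mathbb F$ is a countable real closed field that contains the real periods and is closed under $\exp$, $\log$ and $\sin$. Every optimal volume in $(0,1)$ is already the optimum of a convex problem with one polynomial inequality and no containment constraint. In dimension three, these convex problems produce every number in $(0,1)$ that is definable in the real exponential field. An algorithm deciding whether their optimum reaches $1/2$ would solve Tarski's exponential function problem.

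## I. Introduction

This paper concerns the exact solution of the constrained volume optimization problem of Jasour and Lagoa [1]. Given polynomials $\mathcal P_{ij}$ in a variable $x\in\chi$ and a design parameter $a\in\mathcal A$, put

$$\mathcal S_i(a):=\{x\in\chi:\ \mathcal P_{ij}(x,a)\ge0,\ j=1,\dots,o_i\},\qquad i=1,2.$$

The problem is

$$\mathbf P^*:=\sup_{a\in\mathcal A}\ \operatorname{vol}\mathcal S_1(a)\qquad\text{s.t.}\qquad \mathcal S_1(a)\subseteq\mathcal S_2(a).\tag{1}$$

It covers probabilistic control and the search for the largest Lyapunov estimate of a region of attraction.

With rational data, a linear program has a rational optimal value, and a semidefinite or polynomial program has an algebraic one. **Which numbers are optimal values of (1)?**

We show that they are the elements of a real closed field $\mathbb F$ that lie between $0$ and $1$, when $\chi$ is a unit cube. Even the simplest consequence is not evident from (1): if $c$ is an optimal value, then so is $1-c$, although passing to complements turns a maximum into a minimum. Likewise $e^{-c}$ and $\sin c$ are optimal values of instances with rational data.

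We also show that this richness owes nothing to nonconvexity or to the containment constraint. Every optimal value in $(0,1)$ is the largest volume among parallel sections of a convex body, cut out of a box by one polynomial inequality. For three-dimensional sections, comparing that volume with $1/2$ is at least as hard as deciding the theory of the real exponential field.

### A. Previous Work

Semidefinite hierarchies approximate the volume of a fixed set [2], the optimal probability in chance optimization [3], and the largest slice of a semialgebraic set [4]. Convergence rates for the volume hierarchy are given in [5]. These works do not describe the exact optimum. For polynomial objectives, its arithmetic is studied through the algebraic degree [6].

Without design parameters the answer to our question is known. Volumes of compact semialgebraic sets defined over $\mathbb Q$ are the nonnegative real periods of Kontsevich and Zagier [7], as shown by Viu-Sos [8]. They can be computed to high precision [9], [10], and equality of one-dimensional periods is decidable [11]. The periods form a ring that is conjectured to contain neither $1/\pi$ nor $e$.

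Tent and Ziegler [12] and Kaiser [13] constructed countable real closed fields containing the periods, and Kaiser's is closed under exponentiation. Those fields are built from computability and from operations on power series. The point here is an exact description, in which every element is realized by an optimization problem. To our knowledge, neither this description nor the hardness result has appeared before.

Several tools are borrowed. Resolution of singularities is applied to periods in [8], [14]. Ayoub [15] presents periods as integrals of algebraic functions over cubes, and [9] uses Leray's residue formula to write the volume of a smoothly bounded set as a rational integral. Our definition of $\mathbb F$ and Lemma 4 follow Wilkie's treatment of exponential equations [16]. The penalty (4) is an exact augmented Lagrangian of the type introduced by Di Pillo and Grippo [17]. The link with Tarski's problem rests on a theorem of Macintyre and Wilkie [18].

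### B. The Sequel

Section II fixes notation and states the results we quote. Section III formulates the question, and Section IV relates it to control problems. Section V shows that optimal values lie in $\mathbb F$, and Section VI realizes the elements of $\mathbb F$ by convex problems. Section VII treats dimensions one to three, and Section VIII concludes. Proofs are in the appendices.

## II. Notation and Preliminary Results

### A. Semialgebraic Sets

For a subfield $K\subset\mathbb R$, a set or map is *$K$-semialgebraic* if it is described by polynomial inequalities with coefficients in $K$. By the Tarski–Seidenberg theorem, first-order conditions on such sets again define such sets, and they are decidable when $K=\mathbb Q$ [19]. A *rational box* is a product of nondegenerate closed intervals with rational endpoints.

**Generic Points:** A point $b\in\mathbb R^s$ is *generic* if its coordinates are algebraically independent over $\mathbb Q$. We allow $s=0$.

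**Lemma 1.**

i) A $\mathbb Q$-semialgebraic set that contains a generic point contains a neighborhood of it.

ii) Let $a^*\in\mathbb R^m$, and let $b$ be a transcendence basis of $\mathbb Q(a^*)$ chosen among the coordinates of $a^*$. Near $b$ there is an analytic $\mathbb Q$-semialgebraic map $\varphi$ with $\varphi(b)=a^*$. It sends some neighborhood of $b$ into any given $\mathbb Q$-semialgebraic set containing $a^*$.

Part i) holds because no nonzero rational polynomial vanishes at a generic point. For ii), apply the implicit function theorem to the minimal polynomials of the coordinates of $a^*$ over $\mathbb Q(b)$, and apply i) to the preimage of the given set.

**Lemma 2** (Hironaka [20]). Let $K\subset\mathbb R$ be a field and $0\ne h\in K[x_1,\dots,x_n]$. There are a smooth $K$-variety $Y$ and a projective birational morphism $\sigma:Y\to\mathbb A^n$ such that $\sigma$ is an isomorphism over $\{h\neq0\}$ and $\sigma^{-1}\{h=0\}$ is a simple normal crossing divisor.

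### B. Parametric Integrals

**Integral Functions:** An *integral function* on $\mathbb R^s$ is a function $E(a)=\int_{[0,1]^k}f(a,x)\,dx$ with $f$ bounded and $\mathbb Q$-semialgebraic. It need not be continuous. For rational data, the objective of (1) is an example.

**Cube Integrals:** A *cube integral of dimension $k$ at $b\in\mathbb R^s$* is a function

$$F(a)=\int_{[0,1]^k}R(a,x)\,dx,$$

where $R$ is a quotient of polynomials over $\mathbb Q$ whose denominator has no zero on $\{b\}\times[0,1]^k$. Such a function is analytic near $b$. The germs of cube integrals at $b$ form an algebra that contains $\mathbb Q[a]$ and is closed under differentiation. Dimensions add under multiplication. Examples are

$$\log u=\int_0^1\frac{(u-1)\,dx}{1+(u-1)x}\quad(u>0),\qquad \arctan u=\int_0^1\frac{u\,dx}{1+u^2x^2},\qquad \pi=\int_0^1\frac{4\,dx}{1+x^2}.\tag{2}$$

A cube integral, restricted to a rational box on which it has no poles and extended by zero, is an integral function.

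### C. The Real Exponential Field

Write $\mathbb R_{\exp}=(\mathbb R,+,\cdot,<,\exp)$. Tarski's exponential function problem asks whether its first-order theory is decidable. By adding variables, every existential formula can be rewritten effectively as a projection of one equation

$$p(e^{v_1},\dots,e^{v_k},v_1,\dots,v_k)=0,\qquad p\in\mathbb Z[u,v].\tag{3}$$

**Lemma 3.**

i) (Wilkie [16]) In $\mathbb R_{\exp}$, every formula is equivalent to an existential one.

ii) (Macintyre and Wilkie [18]) The theory of $\mathbb R_{\exp}$ is axiomatized by a recursive set of sentences together with the true existential sentences.

Both statements are unconditional. The following conjecture is used only in Theorem 6.

**Schanuel's Conjecture:** If $z_1,\dots,z_k\in\mathbb C$ are linearly independent over $\mathbb Q$, then $\mathbb Q(z_1,\dots,z_k,e^{z_1},\dots,e^{z_k})$ has transcendence degree at least $k$.

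## III. Problem Statement

In (1) we take $\chi=[0,1]^n$ with Lebesgue measure, and we let $\mathcal A\subset\mathbb R^m$ be a rational box. Using $[-1,1]^n$, as in [1], only multiplies volumes by $2^n$. Instances are assumed feasible. An instance is *rational* if its polynomials have rational coefficients. The aim is to determine the optimal values and optimal designs of rational instances, with $n$, $m$ and the degrees unrestricted.

**Convex Normal Form:** Write $x=(x',x_n)$. A rational instance is in *convex normal form* if $\mathcal S_2(a)=\chi$ and

$$\mathcal S_1(a)=\{x\in\chi:\ N(a,x')-x_nD(a,x')\ge0\},$$

where, on $\mathcal A\times[0,1]^{n-1}$, the polynomial $D$ is positive and $f=N/D$ has values in $(0,1)$ and a negative definite Hessian in $(a,x')$.

For such an instance, $\{(x,a)\in\chi\times\mathcal A:x\in\mathcal S_1(a)\}$ is a convex body. The objective $\int f\,dx'$ is analytic and strongly concave, so the optimal design is unique.

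**The Set $\mathbb F$:** A point $z\in\mathbb R^s$ is *regular* if there are cube integrals $F=(F_1,\dots,F_s)$ at $z$ with $F(z)=0$ and $\det DF(z)\ne0$. Let $\mathbb F$ be the set of all coordinates of regular points.

## IV. Applications in Systems and Control

### A. Regions of Attraction and Invariant Sets

In [1], the best Lyapunov sublevel set and the best invariant polynomial superlevel set of a given degree are described by instances of (1). Side conditions such as positive definiteness of the Lyapunov function are semialgebraic in $a$. For a system with rational coefficients, Theorem 3 places the best achievable volume in $\mathbb F$. If that volume is attained, an optimal polynomial can be chosen with coefficients in $\mathbb F$.

### B. Probabilistic Control

Consider the finite-horizon probabilistic control problem of [1], with rational data and with uncertainties uniform on rational boxes. After rescaling, it is a rational instance of (1).

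Conversely, an instance in convex normal form is a one-step problem of this kind. Let the next state be $N(u,\delta')-\delta_nD(u,\delta')$, with $\delta$ uniform on $[0,1]^n$ and a constant input $u\in\mathcal A$. Let the target be $[0,M]$ for a large integer $M$.

By Corollary 1, the optimal success probabilities are therefore exactly the elements of $\mathbb F\cap[0,1]$. Theorem 5 applies with one state, one step and three uncertain parameters.

## V. The Field of Optimal Values

### A. Volumes as Cube Integrals

The first step replaces the moving domain $\mathcal S_1(a)$, which may be singular, by a fixed cube.

**Theorem 1.** Let $E$ be an integral function on $\mathbb R^s$ and let $b$ be generic. For some integer $r\ge0$, the function $\pi^rE$ agrees near $b$ with a cube integral.

*Proof:* See Appendix A.

The power of $\pi$ does no harm, because $\mathbb F$ is a field.

**Theorem 2.** The set $\mathbb F$ is a countable real closed field. It contains every real period, and the value of every cube integral at a point with coordinates in $\mathbb F$. It is closed under $\exp$, $\sin$, $\cos$ and logarithms of positive elements.

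*Proof:* See Appendix B.

### B. Optimal Values and Optimal Designs

The next theorem needs no smoothness, nondegeneracy or constraint qualification. Part i) also covers programs with chance constraints.

**Theorem 3.**

i) Let $Z\subset\mathbb R^m$ be $\mathbb F$-semialgebraic and let $E_0,\dots,E_l$ be integral functions. If
$$\max\{E_0(a):\ a\in Z,\ E_1(a)\ge0,\dots,E_l(a)\ge0\}$$
is attained, then it belongs to $\mathbb F$ and is attained at a point of $\mathbb F^m$.

ii) If an instance of (1) has coefficients in $\mathbb F$, then $\mathbf P^*\in\mathbb F$, whether or not the supremum is attained. If it is attained, some optimal design lies in $\mathbb F^m$. The same holds with $\inf$ in place of $\sup$, and with further $\mathbb F$-semialgebraic constraints on $a$.

*Proof:* See Appendix C.

### C. Illustrative Example

The one-dimensional example of [1] has the algebraic optimal length $\sqrt{21}/5\approx0.9165$. In the plane, take $\mathcal A=[0,1]$, $\mathcal S_2=\chi$ and

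$$\mathcal S_1(a)=\{x\in[0,1]^2:\ x_1-a\ge0,\ a-x_1x_2\ge0\}.$$

The area is $-a\log a$, so the optimal design and the optimal value both equal $1/e$. This number is transcendental, so no semidefinite relaxation with algebraic data is exact.

## VI. Equivalent Convex Problem

### A. Realization in Convex Normal Form

We now prove the converse of Theorem 3.

**Theorem 4.** Let $c\in\mathbb F\cap(0,1)$ and $d\in\mathbb F^l$. There is a rational instance in convex normal form whose optimal value is $c$ and whose unique optimal design has $d$ as its first $l$ coordinates.

*Proof:* See Appendix D.

The construction has two steps. Let $z^*$ be a nonsingular zero of a square system $F$ of cube integrals, and let $G$ be a polynomial over $\mathbb Q$ with $G(z^*)=c$. The first step turns the equations into a local maximum. With $a=(z,\lambda)$ and a large integer $\kappa$, put

$$L(a)=G(z)+\lambda^TF(z),\qquad \Psi(a)=L(a)-\kappa\|\nabla L(a)\|^2.\tag{4}$$

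The second step moves the concavity of $\Psi$ into its integrand. Write $\Psi=\int_{[0,1]^k}R\,dx'$. With a polynomial $q$ close to $R$ and a small $\eta>0$, put

$$f(a,x')=R(a,x')-q(a,x')+\int_{[0,1]^k}q(a,y)\,dy-\eta\Big(\|x'\|^2-\frac k3\Big).\tag{5}$$

The approximation introduces no error in the objective, since $\int f\,dx'=\Psi$ for every $q$ and $\eta$.

The values $0$ and $1$ come from trivial instances, so Theorems 3 and 4 answer our question.

**Corollary 1.** The optimal values of rational instances of (1) are exactly the elements of $\mathbb F\cap[0,1]$. Those in $(0,1)$ are exactly the optimal values of instances in convex normal form. The coordinates of unique optimal designs are exactly the elements of $\mathbb F$.

**Remark 1.** The convex instance is built on a small box around a solution, and its dimension and degree may be large. Corollary 1 does not give an efficient method for nonconvex problems.

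### B. Illustrative Example

To realize $c=1-\log^22$, take $F=z-\log2$, $G=1-z^2$ and $\kappa=2$. With $\alpha=z-\log2$ and $\beta=\lambda-2z$, formula (4) gives

$$\Psi=1-\log^22-\alpha^2+\alpha\beta-2\beta^2.$$

Its maximum is $c$, attained at $(\log2,\,2\log2)$. Since $\Psi$ is quadratic in $\log2$, it is a cube integral of dimension two. Thus (5) produces an instance with $n=3$.

## VII. Exact Solution in Low Dimension

For $n=1$, the set $\mathcal S_1(a)$ is a union of boundedly many intervals with semialgebraic endpoints. The objective is then semialgebraic, so a rational instance has an algebraic optimal value that quantifier elimination computes. Dimension three is very different.

**Theorem 5.** Consider instances in convex normal form with $n=3$.

i) Every number in $(0,1)$ that is definable without parameters in $\mathbb R_{\exp}$ is the optimal value of such an instance.

ii) The theory of $\mathbb R_{\exp}$ is decidable with an oracle that tells whether such an instance has $\mathbf P^*\ge1/2$. It is decidable outright if the instances with $\mathbf P^*\ge1/2$ are recursively enumerable.

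*Proof:* See Appendix E.

Hence any sound and complete system of machine-checkable certificates for $\mathbf P^*\ge1/2$ would solve Tarski's problem, even if it covered only these convex instances.

Conjecturally, the dimension in Theorem 5 i) cannot be lowered.

**Theorem 6.** The number $\log^22$ is the optimal value of an instance in convex normal form with $n=2$. If Schanuel's conjecture holds, then $1-\log^22$ is not.

*Proof:* See Appendix F.

## VIII. Conclusion

The optimal values of constrained volume optimization fill the unit interval of a real closed field that is closed under exponentiation. Containment constraints, chance constraints, minimization, and the use of earlier optima as coefficients produce no further values. Convex problems with one inequality already produce all values in $(0,1)$, and in dimension three their exact solution is at least as hard as Tarski's exponential function problem. We have not determined the optimal values of general planar instances, or the difficulty of the planar decision problem.

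## Appendix A: Proof of Theorem 1

Up to an integer constant, $E(a)$ is the volume of the region under the graph of its integrand. It therefore suffices to treat $\operatorname{vol}T(a)$ for a uniformly bounded $\mathbb Q$-semialgebraic family $T(a)\subset\mathbb R^n$.

Call a germ at $b$ *admissible* if its product with some power of $\pi$ is a cube integral. By (2), rational linear combinations of admissible germs are admissible.

Let $K=\mathbb Q(b)$. As $b$ is generic, we identify $K$ with $\mathbb Q(a)$. A polynomial over $K$ thus becomes a family of polynomials defined for $a$ near $b$.

If a map $H:\mathbb R^N\to\mathbb R^r$ has rank $r$ along part of its zero set, let $\delta(H)$ denote surface measure there, divided by $\det(DH\,DH^T)^{1/2}$. This is the measure of the Gelfand–Leray form $\omega$, defined by $\omega\wedge dH_1\wedge\dots\wedge dH_r=dz$. We orient the zero set by $\omega$.

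**Step 1: Pieces with transversal faces.** Choose $0\ne h\in K[x]$ such that the indicator function of $T(b)$ is locally constant off $\{h=0\}$. Apply Lemma 2, with $Y\subset\mathbb A^n\times\mathbb P^M$. Deleting the quadric $\sum w_i^2=0$ of $\mathbb P^M$ makes $Y$ affine and removes no real point. So we may assume that $Y$ is closed in $\mathbb A^N$, that $\sigma$ is polynomial over $K$, and that $\sigma:Y(\mathbb R)\to\mathbb R^n$ is proper.

Each point of $Y(\mathbb R)$ lies in an open ball $O$ for which there are polynomials $H=(H_1,\dots,H_{N-n})$ and $t_1,\dots,t_e$ over $K$ with these properties:

- Their gradients are independent on $O$.
- $Y(\mathbb R)\cap O=\{H=0\}\cap O$, and the divisor is given there by $t_1\cdots t_e=0$.
- On each orthant $\{H=0,\ \pm t_1>0,\dots,\pm t_e>0\}\cap O$, the polynomial $J=\det D(\sigma,H)$ has constant nonzero sign, and $\sigma$ maps the orthant either into $T(b)$ or into its complement.

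For the last property, complete the $t_j$ to local coordinates on $Y(\mathbb R)$, and take $O$ so small that $Y(\mathbb R)\cap O$ lies in a coordinate cube. The orthants of that cube are connected and avoid the divisor.

Cover the compact set $\sigma^{-1}(\overline{T(b)})\cap Y(\mathbb R)$ by finitely many open balls $B_i$ with rational centers and radii, each with closure inside one such ball $O_i$.

Enlarge the radii slightly, one after another, so that each sphere $\partial B_i$ is transversal to every manifold cut out in any $O_j$ by its equations $H=0$, some of its $t$'s, and some of the earlier spheres. A smooth semialgebraic function has finitely many critical values, so only finitely many radii are excluded at each stage.

For each $i$ and each orthant of $O_i$ that maps into $T(b)$, intersect the corresponding closed orthant with $\overline{B_i}\setminus\bigcup_{j<i}B_j$. This gives finitely many pieces

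$$P=\{z\in\mathbb R^N:\ H=0,\ g_1\ge0,\dots,g_l\ge0\},$$

where one of the inequalities confines $z$ to a fixed ball. Let $P^\circ$ be the part where all $g_j>0$. The pieces satisfy:

1. At each point of $P$, the gradients of the $H_i$ and of the vanishing $g_j$ are independent.
2. On $P^\circ$, the map $\sigma$ is injective and $J$ has a fixed nonzero sign.
3. The sets $\sigma(P^\circ)$ are disjoint subsets of $T(b)$, and the rest of $T(b)$ has empty interior.

These are first-order conditions over $\mathbb Q$ on the parameter. By Lemma 1 they hold for all $a$ near $b$. The change of variables formula then gives

$$\operatorname{vol}T(a)=\sum_P\pm\int_{P(a)}J\,\delta(H).$$

**Step 2: Removing the boundary.** Fix a piece. Add variables $\xi_j,\zeta_j$ and consider the system

$$\Gamma=\big(H,\ \xi_1^2+\zeta_1^2-g_1,\ \dots,\ \xi_l^2+\zeta_l^2-g_l\big).$$

Its real zero sets $X(a)$ are uniformly bounded for $a$ near $b$. By property 1, $\Gamma$ has full rank on them, so they are compact manifolds without boundary. For $t>0$, the measure $\delta(\xi^2+\zeta^2-t)$ has total mass $\pi$. Fubini's theorem gives

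$$I(a):=\int_{X(a)}J\,\delta(\Gamma)=\pi^l\int_{P(a)}J\,\delta(H).$$

It remains to show that $I$ is admissible. From now on, $z\in\mathbb R^N$ denotes all the variables and $r$ the number of components of $\Gamma$.

**Step 3: Residues.** For $z\in X(b)$ and $(a,w)$ near $(b,0)\in\mathbb R^s\times\mathbb C^r$, the implicit function theorem gives a unique small $\tau\in\mathbb C^r$ such that

$$\psi_a(z,w):=z+D_z\Gamma(b,z)^T\tau\qquad\text{satisfies}\qquad\Gamma(a,\psi_a(z,w))=w.$$

The map $\psi_a$ is smooth in all arguments and holomorphic in $w$. For $a$ near $b$, the set $X(a)$ lies in a tubular neighborhood of $X(b)$. Hence $\psi_a(\cdot,0)$ is an orientation-preserving diffeomorphism of $X(b)$ onto $X(a)$.

Fix a small $\epsilon>0$, and let $\gamma_a$ be the $N$-cycle in $\mathbb C^N$ given by $\psi_a$ on $X(b)\times\{|w_1|=\dots=|w_r|=\epsilon\}$. Put

$$\Omega_a=\frac{J(a,z)\,dz_1\wedge\dots\wedge dz_N}{\Gamma_1(a,z)\cdots\Gamma_r(a,z)}.$$

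Its pullback by $\psi_a$ is $\theta_a(w)\wedge dw/(w_1\cdots w_r)$, where $\theta_a(w)$ is a top form on $X(b)$ that is holomorphic in $w$. Moreover, $\theta_a(0)$ is the pullback of $J\omega$ from $X(a)$. Cauchy's formula yields

$$\int_{\gamma_a}\Omega_a=(2\pi i)^rI(a).$$

In the open set $\{\Gamma_1\cdots\Gamma_r(b,\cdot)\neq0\}$, the cycle $\gamma_b$ is homologous to an integer combination $\gamma$ of affine simplices with vertices in $\mathbb Q(i)^N$. To see this, triangulate finely and move the vertices slightly.

For $a$ close enough to $b$, this homology and the deformation of $\gamma_b$ into $\gamma_a$ both avoid the poles of $\Omega_a$, by compactness. Since $\Omega_a$ is closed, we may replace $\gamma_a$ by the fixed cycle $\gamma$.

Parametrize each simplex by $[0,1]^N$, using $x\mapsto(x_1,x_1x_2,\dots,x_1\cdots x_N)$ followed by an affine map. We obtain

$$\pi^rI(a)=\int_{[0,1]^N}\tilde R(a,x)\,dx,$$

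where $\tilde R$ is rational over $\mathbb Q(i)$ and its denominator has no zero on $\{b\}\times[0,1]^N$. Multiply numerator and denominator by the conjugate of the denominator, and take the real part. This exhibits $\pi^rI$ as a cube integral. ∎

## Appendix B: Proof of Theorem 2

There are countably many systems of cube integrals, and nonsingular zeros are isolated. So $\mathbb F$ is countable. It clearly contains $\mathbb Q$.

Concatenating regular points, or permuting their coordinates, gives regular points. Hence any finite tuple from $\mathbb F$ is the beginning of a regular point $z$.

Suppose that a cube integral $G$ satisfies $G(z,t)=0$ and $\partial_tG(z,t)\ne0$. Then $(z,t)$ is regular, because the enlarged Jacobian is block triangular. Thus $t\in\mathbb F$. We apply this to the following choices of $G$.

- The choice $t-V(z)$ shows that cube integrals $V$ take values in $\mathbb F$. This covers sums, differences, products, logarithms and $\pi$.
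- The choice $z_1t-1$ gives inverses.
- The choice $\sum_jz_{j+1}t^j$, with the coefficients of a minimal polynomial, shows that $\mathbb F$ contains every real number algebraic over $\mathbb F$. So $\mathbb F$ is real closed.
- The choice $\log t-z_1$ gives exponentials.
- The choice $\arctan t-2^{-j}z_1$, with $j$ large, gives $\tan(2^{-j}z_1)$. The numbers $\sin z_1$ and $\cos z_1$ are rational functions of it.

Finally, a real period is, up to sign, the volume of a compact $\mathbb Q$-semialgebraic set [8]. It lies in $\mathbb F$ by Theorem 1 with $s=0$. ∎

## Appendix C: Proof of Theorem 3

We use an analytic version of Wilkie's desingularization argument [16].

**Lemma 4.** Let $\mathcal R$ be an algebra of real analytic germs at $b\in\mathbb R^s$ that contains $\mathbb Q[a]$ and is closed under differentiation. There is a manifold $\mathcal M$ through $b$, defined by elements of $\mathcal R$ with independent gradients, such that:

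a) every $G\in\mathcal R$ with $G(b)=0$ vanishes on $\mathcal M$ near $b$;

b) every $G\in\mathcal R$ whose restriction to $\mathcal M$ is critical at $b$ is constant on $\mathcal M$ near $b$;

c) arbitrarily near $b$, there are points of $\mathcal M$ that have at least $\dim\mathcal M$ rational coordinates and are nonsingular zeros of $s$ elements of $\mathcal R$.

*Proof:* Let $\mathfrak p=\{G\in\mathcal R:G(b)=0\}$. Choose $F_1,\dots,F_k\in\mathfrak p$ with independent gradients at $b$ and with $k$ maximal. Put $\mathcal M=\{F_1=\dots=F_k=0\}$.

After reordering the variables, $\Delta=\det(\partial F_i/\partial a_j)_{i,j\le k}$ is nonzero at $b$, and $a_{k+1},\dots,a_s$ are coordinates on $\mathcal M$. Fixing them at nearby rational values proves c).

For $j>k$ define

$$\mathcal D_jG=\det\frac{\partial(F_1,\dots,F_k,G)}{\partial(a_1,\dots,a_k,a_j)}\in\mathcal R.$$

On $\mathcal M$ this equals $\Delta\,\partial(G|_{\mathcal M})/\partial a_j$. Maximality of $k$ gives $\mathcal D_j\mathfrak p\subset\mathfrak p$.

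Suppose a) fails. Choose $G\in\mathfrak p$ whose restriction to $\mathcal M$ is a nonzero germ with the least order of vanishing at $b$. Then some $\mathcal D_jG\in\mathfrak p$ has smaller order, which is a contradiction. For b), apply a) to the germs $\mathcal D_jG$. ∎

**Part i).** The coefficients describing $Z$ are coordinates of a regular point $z^*$. This point is the only zero of its system $F$ in some rational box. Replace the coefficients by new variables $z$ in that box, and add the constraints $\pm F_i(z)\ge0$. We may thus assume that $Z$ is $\mathbb Q$-semialgebraic.

Let $a^*$ be a maximizer, and take $b$ and $\varphi$ from Lemma 1. Near $b$, each $E_j\circ\varphi$ is an integral function. By Theorem 1 there is a common $r$ such that every $V_j=\pi^rE_j\circ\varphi$ is a cube integral at $b$.

Apply Lemma 4 to the algebra of all cube integrals at $b$. On $\mathcal M$ near $b$, the active constraints vanish by a), the other constraints remain positive, and $\varphi$ takes values in $Z$. So $V_0|_{\mathcal M}$ has a local maximum at $b$, and by b) it is constant near $b$.

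By c), there is therefore a regular point $b'$ for which $\varphi(b')$ is a maximizer. Its coordinates are algebraic over $\mathbb Q(b')$, and the maximum equals $\pi^{-r}V_0(b')$. All these numbers lie in $\mathbb F$ by Theorem 2.

**Part ii).** The feasible set of (1) is $\mathbb F$-semialgebraic, and we use nothing else about it. For a tuple $p=(p_1,\dots,p_{o_1})$ of polynomials in $x$ of bounded degree, put

$$U(p)=\operatorname{vol}\{x\in\chi:\ p_1(x)\ge0,\dots,p_{o_1}(x)\ge0\}.$$

This is an integral function of the coefficients. A nonzero polynomial vanishes only on a null set, so by dominated convergence $U$ is continuous wherever no $p_j$ is the zero polynomial.

To each feasible $a$, assign the tuple $(\mathcal P_{1j}(\cdot,a))_j$. Replace zero polynomials by $1$, and scale the others to have unit coefficient norm. This does not change the volume. The closure $Z$ of the set of resulting tuples is a compact $\mathbb F$-semialgebraic subset of a product of spheres. Hence $\mathbf P^*=\max_ZU$, which lies in $\mathbb F$ by i).

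If the supremum in (1) is attained, apply i) instead to the set of pairs $(a,p)$ with $a$ feasible and $p_j=\mathcal P_{1j}(\cdot,a)$. For infima, use $-U$. ∎

## Appendix D: Proof of Theorem 4

Choose a regular point $z^*$ that begins with $(d,c)$. Let $F$ be its system and put $G(z)=z_{l+1}$. The two steps below apply to any polynomial $G$ over $\mathbb Q$ with $G(z^*)\in(0,1)$.

**Step 1: A nondegenerate maximum.** The function $L$ in (4) is critical at $a^*=(z^*,\lambda^*)$, where $\lambda^*=-DF(z^*)^{-T}\nabla G(z^*)$. Its value there is $G(z^*)$, and its Hessian

$$\mathbf H=\begin{pmatrix}*&DF(z^*)^T\\ DF(z^*)&0\end{pmatrix}$$

is invertible. The function $\Psi$ is a cube integral at $a^*$, and

$$\Psi(a^*)=G(z^*),\qquad\nabla\Psi(a^*)=0,\qquad\nabla^2\Psi(a^*)=\mathbf H-2\kappa\mathbf H^2.$$

Each eigenvalue $\mu$ of $\mathbf H$ is real and nonzero, so $\mu-2\kappa\mu^2<0$ for large $\kappa$. Fix an integer $\kappa$ for which this holds for every $\mu$.

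**Step 2: A concave integrand.** Write $\Psi=\int_{[0,1]^k}R\,dx'$ with $k\ge1$. Choose a rational box $\mathcal A$ with $a^*$ in its interior such that the denominator of $R$ has no zero on $W=\mathcal A\times[0,1]^k$, and such that $0<\Psi<1$ and $\nabla^2\Psi\prec0$ on $\mathcal A$.

For a small rational $\eta>0$, the function

$$f_0(a,x')=\Psi(a)-\eta\big(\|x'\|^2-k/3\big)$$

has values in $(0,1)$ and a negative definite Hessian on $W$. Both properties persist under small perturbations in $C^2(W)$.

Polynomials over $\mathbb Q$ are dense in $C^2(W)$, and the function $f$ of (5) satisfies

$$f-f_0=(R-q)-\int_{[0,1]^k}(R-q)\,dx'.$$

So $f$ has both properties once $q\in\mathbb Q[a,x']$ is close enough to $R$.

The function $f$ is rational over $\mathbb Q$, and we can write $f=N/D$ with $D>0$ on $W$. This defines an instance in convex normal form with $n=k+1$ and objective $\int f\,dx'=\Psi$. The objective is strongly concave and critical at $a^*$. Hence $a^*$ is the unique optimal design, and the optimal value is $G(z^*)$. ∎

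## Appendix E: Proof of Theorem 5

A *logarithmic system* in $z=(u,v)\in\mathbb R_{>0}^k\times\mathbb R^k$ consists of the $k$ functions $v_i-\log u_i$ and $k$ elements of $\mathbb Q[u,u^{-1},v]$. We need two facts about such systems.

**Fact 1.** If (3) has a solution, then it has one for which $(e^v,v)$ is a nonsingular zero of a logarithmic system.

To prove this, apply Lemma 4 at a solution, with $\mathcal R=\mathbb Q[u,u^{-1},v,\log u]$. By a) and c), there is a point $z^*$ at which $p$ and all $v_i-\log u_i$ vanish, and which is a nonsingular zero of $2k$ functions $F_j(u,v,\log u)$.

The Laurent polynomials $F_j(u,v,v)$ also vanish at $z^*$. Their gradients there differ from those of $F_j(u,v,\log u)$ by combinations of the $k$ independent vectors $\nabla(v_i-\log u_i)$. So $k$ of them complete the functions $v_i-\log u_i$ to a nonsingular system.

**Fact 2.** For a logarithmic system $F$ and a polynomial $G$, Appendix D produces an instance with $n=3$.

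Indeed, $L$ and $\nabla_\lambda L$ are affine in the $\log u_i$, while $\nabla_zL$ contains no logarithm. So $\Psi$ has degree at most two in the $\log u_i$, with coefficients in $\mathbb Q[u,u^{-1},v,\lambda]$. By (2), it is an explicit cube integral of dimension two.

**Part i).** Let $c\in(0,1)$ be definable. By Lemma 3 i), there is a solvable equation (3) all of whose solutions have $v_1=c$. Apply Facts 1 and 2 with $G=v_1$.

**Part ii).** We enumerate the solvable equations (3). Given $p$, put $G=\frac12-p^2$. A *certificate* consists of a logarithmic system $F$, an integer $\kappa$, rational boxes $B\subset\mathcal A$ on which $u>0$, a rational polynomial $q$, a rational number $\eta$, and an invertible rational matrix $A$.

These data determine $L$, $\Psi$ and $f$ through (4), Fact 2 and (5). The certificate is *valid* if:

1. $f$ has values in $(0,1)$ and a negative definite Hessian on $\mathcal A\times[0,1]^2$;
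2. the map $a\mapsto a-A\nabla L(a)$ sends $B$ into its interior;
3. the instance defined by $f$ has $\mathbf P^*\ge\frac12$.

Condition 1 is decidable by quantifier elimination. The map in condition 2 is computable and has a computable Lipschitz bound on $B$. So that condition, when true, is confirmed by evaluation on a fine enough grid. Once condition 1 is known, condition 3 is a query of the permitted kind. Thus the valid certificates are recursively enumerable relative to the oracle.

Suppose a valid certificate exists. By Brouwer's theorem, $\nabla L$ has a zero $a^*=(z^*,\lambda^*)\in B$. Then $F(z^*)=0$ and $\nabla\Psi(a^*)=0$. By concavity,

$$\mathbf P^*=\Psi(a^*)=\tfrac12-p(z^*)^2.$$

Condition 3 forces $p(z^*)=0$, so (3) is solvable.

Conversely, suppose (3) is solvable. Facts 1 and 2 give data satisfying conditions 1 and 3, with a nondegenerate critical point $a^*$ of $L$ in the interior of $\mathcal A$. Take $A$ close to $\nabla^2L(a^*)^{-1}$. The map in condition 2 then fixes $a^*$, and near $a^*$ it has Lipschitz constant at most $1/4$ in the maximum norm. A small rational cube $B$ nearly centered at $a^*$ satisfies condition 2.

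The true existential sentences of $\mathbb R_{\exp}$ are therefore recursively enumerable relative to the oracle. By Lemma 3 ii), so is the whole theory. Since the theory is complete, it is decidable relative to the oracle. Only positive answers of the oracle were used, which proves the last assertion of the theorem. ∎

## Appendix F: Proof of Theorem 6

The one-dimensional cube integral $2a\log2-a^2$ has the nondegenerate maximum $\log^22\in(0,1)$. Step 2 of Appendix D gives the first assertion.

Now assume Schanuel's conjecture, and suppose that $\Psi(a)=\int_0^1f(a,x)\,dx$ has maximum $1-\log^22$ on $\mathcal A$, with $f$ as in the convex normal form. Choose a maximizer whose coordinates have the least transcendence degree $s$, and take $b\in\mathbb R^s$ and $\varphi$ from Lemma 1. Then $V=\Psi\circ\varphi$ has a local maximum at $b$.

**Step 1: The form of $V$.** Let $\mathcal N$ be the field of complex-valued analytic germs at $b$ that are algebraic over the rational functions with rational coefficients. It is closed under conjugation and differentiation. Evaluation at $b$ identifies it with the algebraic closure of $\mathbb Q(b)$. Partial fractions give

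$$V=r_0+\sum_{i=1}^kr_i\ell_i,\qquad r_i\in\mathcal N,\quad e^{\ell_i}\in\mathcal N.$$

Split each logarithm into its real and purely imaginary parts, adjoin $\log2$, and select a basis over $\mathbb Q$. We may then assume that $\ell_1=\log2$, and that the germs $\ell_i$ are linearly independent over $\mathbb Q$ and each real or purely imaginary. Taking real parts, we may also assume that $r_1$ is real.

The numbers $\ell_i(b)$ are linearly independent too. An integer relation $\sum n_i\ell_i(b)=0$ makes $\exp\sum n_i\ell_i\in\mathcal N$ equal to $1$ at $b$, hence identically, so $\sum n_i\ell_i=0$.

By Schanuel's conjecture, the field $\mathcal K=\overline{\mathbb Q(b)}(\ell_1(b),\dots,\ell_k(b))$ has transcendence degree at least $k$. The derivations $\mathcal D:\mathcal K\to\mathbb C$ therefore form a complex vector space of dimension at least $k$.

**Step 2: A derivation that moves $\log 2$.** Put $\varepsilon_i(\mathcal D)=\mathcal D(\ell_i(b))-\nabla\ell_i(b)\cdot\mathcal Db$. For $G=Q(\ell_1,\dots,\ell_k)$ with $Q\in\mathcal N[X_1,\dots,X_k]$, the chain rule gives

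$$\mathcal D(G(b))=\nabla G(b)\cdot\mathcal Db+\sum_i\varepsilon_i(\mathcal D)\,\frac{\partial Q}{\partial X_i}(\ell)(b).\tag{6}$$

Apply Lemma 4 to the real-valued elements of $\mathcal N[\ell_1,\dots,\ell_k]$. The function $V$ is constant on $\mathcal M$ near $b$. If $\dim\mathcal M>0$, part c) gives a maximizer of smaller transcendence degree. So $\dim\mathcal M=0$, and the gradients of the germs vanishing at $b$ span $\mathbb R^s$.

If $\varepsilon(\mathcal D)=0$, then (6) forces $\mathcal Db=0$, and hence $\mathcal D=0$. The linear map $\varepsilon$ into $\mathbb C^k$ is thus injective, and by Step 1 it is surjective. Choose $\mathcal D$ with $\varepsilon(\mathcal D)=(1,0,\dots,0)$.

**Step 3: The contradiction.** The germ $V+\ell_1^2-1$ vanishes at $b$ together with its gradient. So (6) gives $r_1(b)+2\log2=0$. Applying (6) to $r_1+2\ell_1$ and to the components of $\nabla V$, all of which vanish at $b$, we get

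$$\nabla r_1(b)\cdot\mathcal Db=-2,\qquad\nabla^2V(b)\,\mathcal Db=-\nabla r_1(b).$$

Since $V$ and $r_1$ are real, the vector $\xi=\operatorname{Re}\mathcal Db$ satisfies the same two equations. Hence $\xi^T\nabla^2V(b)\,\xi=2$, which is impossible at a local maximum. ∎
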